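# How Far the Discrete Core Can Lie from the Nash Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goel, Jiang and Zhou obtain a core committee for eight voters by rounding a fractional Nash core solution. We show that in larger elections every core committee can be very far from the fractional solution.

First, for every fixed $\varepsilon>0$, we construct elections with arbitrarily large committee size $k$ and only $O(\log k)$ distinct ballots in which the fractional and discrete cores use almost disjoint sets of candidates. One set of candidates receives at least $(1-\varepsilon)k$ seats in every fractional core solution, and at most $\varepsilon k$ seats in every discrete core committee. Second, with $d$ distinct ballots, the $\ell_1$ distance from the fractional Nash core to the discrete core can be $d^{\Omega(d)}$.

Both constructions are party-approval elections. On this domain we show that the second bound is tight up to the constant in the exponent, and that the number of distinct ballots in the first is optimal up to a factor $O(\log\log k)$. On the same domain the distance is only polynomial in the number of individual voters.

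## 1 Introduction

A natural way to look for a stable committee is to solve the fractional problem and round the answer. Becker et al. (2026a) proved in this way that the core is nonempty for seven voter types. Goel et al. (2026) introduced the fractional *Nash core* and rounded it to settle the case of eight equally weighted voters.

The core is now known to be nonempty in general, by an argument that does not round (Becker et al., 2026b). The rounding proofs, however, give more than existence: they place a core committee next to a fractional core solution. We ask how much of this conclusion survives in larger elections. Our lower bounds concern the distance between the solution sets, so they apply to every rounding procedure.

### 1.1 Model and the Core

An election has $n$ voters, each with a nonempty approval set, and a committee size $k$. We work with *party-approval elections* (Brill et al., 2024). Here the candidates are grouped into parties, each consisting of $k+1$ candidates with the same nonempty set of supporters. These are ordinary approval elections, so our lower bounds hold in the general model. They also satisfy Assumption 1 of Goel et al., since every ballot contains more than $k$ candidates.

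A *committee* is a vector $x\ge0$ indexed by parties, with $\|x\|_1\le k$. We write $x(D)=\sum_{c\in D}x_c$. Distances are measured between these vectors; distinguishing the candidates within a party could only increase them.

A *type* $i$ is a group of voters with the same ballot. Its *budget* $b_i$ is $k/n$ times its size, and its utility $u_i(x)$ is the number of seats held by parties it approves. Let $N(c)$ be the set of types approving party $c$. Any positive rational budgets with integer sum $k$ define an election with equally weighted voters, by clearing denominators.

**Definition 1 (core).** A nonempty set $S$ of types *blocks* $x$ with a committee $y$ if $\|y\|_1\le\sum_{i\in S}b_i$ and $u_i(y)>u_i(x)$ for all $i\in S$. The *fractional core* consists of the unblocked committees. The *discrete core* (Aziz et al., 2017) consists of the integral committees that are not blocked with an integral committee.

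### 1.2 Rounding the Nash Core

A pair $(w,x)$ of candidate weights in $(0,1]$ and a fractional selection is in the *fractional Nash core* of Goel et al. if two conditions hold. Every candidate of weight below one is fully selected, and $x$ maximizes the $w$-weighted Nash welfare over all nonnegative vectors of size at most $k$. They show that such an $x$ lies in the fractional core. On our domain the weights disappear.

**Lemma 1.** *In a party-approval election, the fractional Nash core solutions are exactly the maximizers of $\sum_i b_i\log u_i(x)$, and they all give the same utilities. A committee $x$ of size $k$ with positive utilities is such a maximizer if and only if the prices $\alpha_i=b_i/u_i(x)$ satisfy $\sum_{i\in N(c)}\alpha_i\le1$ for every party $c$, with equality when $x_c>0$.*

The proof is in Appendix A. For eight voters and under their Assumption 1, Goel et al. find a core committee inside the support of a Nash core solution. At most one voter falls below the floor of her fractional utility, and only by one seat. With 29 voters, it may already be necessary to leave the support.

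**Example 1.** Let $n=29$ and $k=10$. Two groups of four voters each have a party for every triple in the group. Three groups of seven voters each form a Fano plane, with a party for the complement of every line. Finally, there is a *patch party* for every triple of voters that meets a Fano group.

Give $10/29$ of a seat to each non-patch party. The prices are then $1/3$ in the small groups and $1/4$ in the Fano groups. Non-patch parties have total price one, and patch parties at most $11/12$. By Lemma 1, no Nash core solution uses a patch party.

Consider an integral committee without patch parties. A small group with $m$ seats has at least $2-m$ unrepresented voters, and a Fano group has at least $3-m$. So at least $13-10=3$ voters are unrepresented. If one of them is in a Fano group, three of them share a patch party. Otherwise some small group has no seat, and three of its voters share a party. Since three voters can afford a seat, the committee is blocked.

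### 1.3 Our Results

Our first result covers the whole fractional core, including every Nash core solution.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there are party-approval elections with arbitrarily large $k$, with $O(\varepsilon^{-11}\log k)$ types, and with a set $D$ of parties such that*

- *$x(D)\ge(1-\varepsilon)k$ for every $x$ in the fractional core, and*
- *$W(D)\le\varepsilon k$ for every $W$ in the discrete core.*

*Moreover, $D$ is the ballot of a type whose budget is at most one seat.*

Passing from the fractional core to the discrete core therefore replaces almost the whole committee. Some voter loses $(1-2\varepsilon)k$ approved seats, which is exponential in the number of types. Since the separation is linear, it also holds for lotteries over discrete core committees.

For the Nash core itself, the distance can grow faster than exponentially.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $d$, some party-approval election with at most $d$ types has $\|x-W\|_1\ge d^{cd}$ for every fractional Nash core solution $x$ and every discrete core committee $W$.*

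Both proofs start with a small obstruction to rounding, as in Example 1, and attach it to a chain of increasingly large voter groups that amplifies it. The difficulty is that the core is a large, nonconvex set, so some core committee might absorb the error along the chain. We exclude this by exhibiting enough potential blocking coalitions to nearly fix the total utility of each group.

Standard techniques give upper bounds against which to measure these results.

**Theorem 3.** *Every party-approval election with $n$ voters and $d$ types has a fractional Nash core solution $x$ and a discrete core committee $W$ with*
$$\|x-W\|_1\le\min\{2^d(d+2)!,\ 33n^3\}.$$

In party-approval elections, the worst-case distance from the Nash core to the discrete core is thus $d^{\Theta(d)}$, and the conclusion of Theorem 1 requires $\Omega(\log k/\log\log k)$ types for fixed $\varepsilon$. Goel et al. stress that their theorem counts individual voters rather than types. On this domain, that distinction separates polynomial from superexponential distance.

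### 1.4 Related Work

#### 1.4.1 Rounding Fractional Core Solutions

Becker et al. (2026a) show that utility floors can always be preserved for five voter types. Their two-triangle example shows that this fails for six, and we borrow the triangles in Section 4. Avramidis et al. (2026) round to core committees on structured domains. Gao et al. (2025) round Lindahl equilibria to approximately stable committees.

For a fixed party-approval profile and $k\to\infty$, Gölz and Yaghoubizade (2026) show that the limits of normalized core committees form the fractional core. Theorem 1 shows that the two sets can still be almost as far apart as possible when $k$ is exponential in the number of types.

#### 1.4.2 Obstructions to Rounding

The closest negative result is Example E.7 of Peters et al. (2026), in which every committee in a lottery implementing a Nash-optimal solution violates justified representation. Example 1 is in the same spirit. They also report an election, due to Jin et al., in which no committee satisfies both justified representation and fractional Pareto optimality. These results rule out exact implementation. Ours bound the distance from below in terms of the number of types.

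#### 1.4.3 Techniques

Forming coalitions from the worst-off replicas of an agent goes back to Debreu and Scarf (1963). Theorem 2 uses the ill-conditioned matrices of Alon and Vũ (1997). Theorem 3 adapts the proximity argument of Cook et al. (1986) and Hochbaum and Shanthikumar (1990), together with the analysis of Proportional Approval Voting (PAV) by Brill et al. (2024).

### 1.5 Roadmap

Section 2 gives a tool for building blocking coalitions. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, respectively.

## 2 Blocs and Patterns

A *bloc* $J$ of *width* $\rho_J$ is a set of $16\rho_J$ types with equal budgets. Different blocs are disjoint. We write $U_J(x)=\sum_{i\in J}u_i(x)$.

A *pattern* specifies an integer $a_J\in[0,\rho_J]$ for each bloc $J$, and a set $Q$ of types outside all blocs. To *include* a pattern is to add one party for every way of choosing $a_J$ types from each bloc $J$. That party is approved exactly by the chosen types and by $Q$. We say that a seat of this pattern offers $a_J$ *slots* to $J$.

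The next lemma lets us treat the utility of a bloc as transferable among its members.

**Lemma 2.** *Let $x$ be a committee. For each bloc $J$, let $\lambda_J\in[1/2,3/2]$ be such that $\lambda_J|J|/2$ is an integer, and let $S_J$ consist of the $\lambda_J|J|/2$ types of $J$ with the lowest utility under $x$. Suppose a finite list of seats, each labeled with an included pattern, offers at least $\lambda_JU_J(x)/2+|J|$ slots to each bloc $J$. Then each seat can be given to a party of its pattern so that every type in $\bigcup_JS_J$ has strictly higher utility than under $x$.*

The proof is a flow argument and appears in Appendix A.

## 3 Separating the Fractional and Discrete Cores

This section proves Theorem 1.

### 3.1 The Election

Fix a prime $p\ge41$ and an integer $L\ge2$. Put
$$\nu=p^2+p+1,\quad s=12p^3,\quad q=s-1,\quad \sigma=100L,\quad T=s^3L,\quad M=T\nu .$$
These choices give
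$$s^2(2\nu+\sigma+2)\le M/p,\qquad s(2\nu+\sigma+2)\le M/q,\qquad s(\sigma+2)\le T/2. \tag{1}$$
Define
$$B_0=\frac Ms,\qquad B_j=2^{j-1}\Big(\frac M{p+1}-\frac Ms\Big)\quad(1\le j\le L),\qquad B_{L+1}=0,$$
and let $\gamma_1=1+10/p$ and $\gamma_j=1+20/p$ for $j\ge2$.

There are three kinds of types.

- **Points.** Take $T$ disjoint projective planes of order $p$. Each of their $M$ points is a type with budget $1/q$.
- **Levels.** For $1\le j\le L$, level $j$ is a bloc of width $s$ and total budget $\gamma_jB_j$.
- **Observer.** One further type has a budget in $(0,1]$, chosen so that the total budget $k$ is an integer.

The parties are as follows.

- **Class $0$.** For each line of each plane, include the pattern consisting of its $p+1$ points and $s-p-1$ types of level 1.
- **Class $j$, for $1\le j<L$.** Include the pattern with $s/3$ types of level $j$ and $2s/3$ types of level $j+1$.
- **Class $L$.** Include the pattern with $s$ types of level $L$.
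- **Patch parties.** For every set of $q$ points, there is a party approved by exactly these points.

The observer is added to every pattern of even class. Her ballot $D$ is thus the set of all parties of even class.

Given a committee $x$, let $z_*$ be its number of patch seats, and write its number of class-$j$ seats as $(B_j+B_{j+1})\zeta_j$. Put $\eta_j=\zeta_{j-1}+\zeta_j$ for $1\le j\le L$. Then level $j$ has total utility $sB_j\eta_j$, and
$$\|x\|_1=z_*+B_0\zeta_0+\sum_{j=1}^LB_j\eta_j .$$
Let $G_j=\sum_{l=j+1}^{L}B_l(\eta_l-\gamma_l)$ be the surplus of the levels above $j$. The constraint $\|x\|_1\le k$ gives
$$z_*+B_0\zeta_0+G_0\le M/q+1. \tag{2}$$

Call $x$ *stable* if it is not blocked with an integral committee. Members of both cores are stable. We first show that $\zeta_0$ nearly determines every $\zeta_j$ in a stable committee. We then show that $\zeta_0$ is near $0$ in the discrete core and at least nearly $1$ in the fractional core.

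### 3.2 Rigidity of the Levels

Throughout this subsection, $x$ is stable.

**Lemma 3.** *Let $\lambda_j\in\{1-1/p,\,1,\,1+1/p\}$ and $\zeta'_0,\dots,\zeta'_L\ge0$ satisfy $\zeta'_{j-1}+\zeta'_j=\lambda_j\eta_j$ for $1\le j\le L$. Then some coalition of level types, with budget $\frac12\sum_j\lambda_j\gamma_jB_j$, strictly prefers an integral selection of seats to $x$. This selection has more than $M\zeta'_0/(2p+2)$ seats of class 0, and its size is at most*
$$\tfrac12\Big(B_0\zeta_0'+\sum_{j=1}^L\lambda_jB_j\eta_j+\sigma\Big).$$
*Consequently,*
$$B_0\zeta'_0+\sum_{j=1}^L\lambda_jB_j(\eta_j-\gamma_j)\ge-\sigma. \tag{3}$$

*Proof.* Let $z'_j=(B_j+B_{j+1})\zeta'_j$. Take $\lfloor z'_0/2\rfloor+1$ seats of class 0, and $\lceil z'_j/2\rceil+48$ seats of each class $j\ge1$. Level $j$ is offered at least $\lambda_jsB_j\eta_j/2+16s$ slots, so Lemma 2 applies. The number of seats is at most $\frac12\sum_jz'_j+49L+1$, which gives the size bound. The coalition cannot afford these seats, because $x$ is stable. This gives (3). ∎

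Put $E=2(p+1)M/q$ and $e_j=2E/B_j$. Then
$$\sum_{j=1}^Le_j\le\frac{4E}{B_1}=\frac{8(p+1)^2s}{q(s-p-1)}\le\frac{9p^2}{11p^3}\le\frac1p. \tag{4}$$

**Lemma 4.** *The following hold for $0\le j\le L$.*

1. *If $\zeta_l\ge\zeta_j/p$ for all $l>j$ with $l-j$ even, then $G_j\ge-E$.*
2. *If $\zeta_l\ge\zeta_j/p$ for all $l>j$ with $l-j$ odd, then $G_j\le E$.*
3. *Some even $l$ has $\zeta_l\le1+1/p$.*

*Proof.* Take $\theta=-1/p$ for part 1 and $\theta=1/p$ for part 2. For $l\le j$, set $\lambda_l=1+\theta$ and $\zeta'_l=(1+\theta)\zeta_l$. For $l>j$, set $\lambda_l=1$ and $\zeta'_l=\zeta_l+(-1)^{l-j}\theta\zeta_j$. The hypothesis makes $\zeta'$ nonnegative. By (3), (2) and (1),
$$\theta G_j\le(1+\theta)(B_0\zeta_0+G_0)+\sigma\le(1+1/p)(M/q+1+\sigma)\le E/p .$$

For part 3, let $\mu=\min_{l\text{ even}}\zeta_l$. Apply (3) with all $\lambda_l=1$ and $\zeta'_l=\zeta_l-(-1)^l\mu$. Together with (2), this gives $B_0\mu\le M/q+1+\sigma$. Hence $\mu\le1+2/q\le1+1/p$. ∎

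**Lemma 5.** *Let $t\in\{L-1,L\}$ satisfy $\zeta_t\ge7/p$. Then*
$$(-1)^{t-j}(\eta_j-\gamma_j)\le e_j\qquad(1\le j\le L). \tag{5}$$
*Moreover, $\zeta_l\ge\zeta_t-1/p$ for every $l\ge1$ with $l\equiv t\pmod2$. If $t$ is even, then $\zeta_0\ge\zeta_t-11/p$.*

*Proof.* Let $P(j)$ be the statement $(-1)^{t-j}G_j\ge-E$. Since $B_j(\eta_j-\gamma_j)=G_{j-1}-G_j$, the statements $P(j-1)$ and $P(j)$ imply (5) at $j$. If $l\equiv t$ and (5) holds at $l+1$ and $l+2$, then
$$\zeta_{l+2}-\zeta_l=\eta_{l+2}-\eta_{l+1}\le(\gamma_{l+2}-\gamma_{l+1})+e_{l+1}+e_{l+2}. \tag{6}$$
The difference in parentheses is $0$ for $l\ge1$ and $10/p$ for $l=0$. By (4), it therefore suffices to prove $P(j)$ for all $0\le j\le L$.

We use downward induction. The statement $P(L)$ holds because $G_L=0$. The statement $P(t)$ holds by Lemma 4(1), whose hypothesis is vacuous.

Suppose that $1\le j\le t$, that $j\equiv t$, and that $P(l)$ holds for all $l\ge j$. Summing (6) gives $\zeta_l\ge6/p$ for all $l\ge j$ with $l\equiv t$. By (2), (4) and $P(j)$, we have $G_0-G_j\le2E\le B_1$. Thus
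$$\sum_{l=1}^jB_l\eta_l\le\tfrac32(2B_j-B_1)+B_1\le3B_j .$$
It follows that $\zeta_{j-1}\le\eta_j\le3$, so Lemma 4(2) gives $P(j-1)$. If $j\ge2$, then also $\zeta_{j-2}\le\eta_{j-1}\le6$, so Lemma 4(1) gives $P(j-2)$. ∎

**Proposition 6.** *Every stable committee satisfies*
$$\big|\zeta_j-(1+\tfrac{10}p-\zeta_0)\big|\le\tfrac1p\quad(j\text{ odd}),\qquad \big|\zeta_j-(\tfrac{10}p+\zeta_0)\big|\le\tfrac1p\quad(j\ge2\text{ even}).$$

*Proof.* Lemma 4(1) gives $G_{L-1}\ge-E$, so $\zeta_{L-1}+\zeta_L\ge1+19/p$. Let $\zeta_t$ be the larger of these two terms. Then Lemma 5 applies to $t$.

If $t$ is odd, then $\zeta_t\le\zeta_1+1/p\le\eta_1+1/p\le1+12/p$. If $t$ is even, then every even $l$ has $\zeta_l\ge\zeta_t-11/p$, and Lemma 4(3) again gives $\zeta_t\le1+12/p$.

The smaller term is therefore at least $7/p$, and Lemma 5 applies to both $L-1$ and $L$. Hence $|\eta_j-\gamma_j|\le e_j$ for all $j$. Now unroll $\zeta_j=\eta_j-\zeta_{j-1}$ and use (4). ∎

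By Proposition 6, for any $\zeta'_0\in[0,1+1/p]$ the numbers $\zeta'_j=\zeta_j+(-1)^j(\zeta'_0-\zeta_0)$ are nonnegative. So Lemma 3 applies with this $\zeta_0'$ and all $\lambda_j=1$. The choice $\zeta'_0=0$ gives $G_0\ge-\sigma$, and then (2) yields
$$z_*+B_0\zeta_0\le M/q+\sigma+1. \tag{7}$$
In words, the levels cannot subsidize the points by more than $\sigma$ seats.

### 3.3 The Points

In a stable committee, fewer than $q$ points have utility below one. Otherwise $q$ of them block with one seat of their patch party.

**Lemma 7.** *Every discrete core committee has $\zeta_0\le2/p$.*

*Proof.* Any two lines of a plane meet, so $m$ lines cover at most $1+pm$ of its points. There are $M\zeta_0/(p+1)$ seats of class 0. Counting represented points gives
$$M-q<T+\frac{p}{p+1}M\zeta_0+qz_* .$$
By (7), $qz_*\le M+q(\sigma+1)-(1-1/s)M\zeta_0$. Substituting, we obtain $B_1\zeta_0<T+q(\sigma+2)\le3T/2$. The claim follows from $B_1\ge(p-1)T$. ∎

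**Lemma 8.** *Every fractional core solution $x$ has $\zeta_0\ge1-1/p$.*

*Proof.* For a set $X$ of points, write $u(X)=\sum_{i\in X}u_i(x)$. The total utility of all points is $U=M\zeta_0+qz_*$. By (7),
$$M-q\le U\le M+M/q+s(\sigma+1).$$

*Choosing planes.* Call a plane $\Pi$ *good* if all its points have utility at least one, and call $u(\Pi)-\nu$ its *excess*. At least $T-q$ planes are good. Their excesses are nonnegative, and by (1) they sum to at most $U-(T-q)\nu\le2M/q$.

Choose the $T/2$ good planes of smallest excess. At least $T/2-q\ge T/4$ good planes remain, so each chosen plane has excess at most $8\nu/q\le p$. Let $U'$ be the total utility of the chosen planes. Each remaining good plane has utility at least the chosen average, and this average is at most $2\nu$. Therefore $2U'\le U+2q\nu$. Setting $\zeta'_0=2U'/M$, we get
$$M(\zeta'_0-\zeta_0)\le qz_*+2q\nu,\qquad \zeta'_0\le1+2/q\le 1+1/p. \tag{8}$$

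*Reproducing their utilities with lines.* For a line $\ell$ of a chosen plane $\Pi$, put
$$y_\ell=\frac1p\Big(u(\ell)-\frac{u(\Pi)}{p+1}\Big).$$
This is nonnegative, since $u(\ell)\ge p+1$ and $u(\Pi)\le\nu+p=(p+1)^2$. A point $i$ of $\Pi$ lies on $p+1$ lines, and $\sum_{\ell\ni i}u(\ell)=pu_i(x)+u(\Pi)$. Hence $\sum_{\ell\ni i}y_\ell=u_i(x)$. Summing over the chosen points gives $\sum_\ell y_\ell=U'/(p+1)=M\zeta'_0/(2p+2)$.

*The deviation.* Apply Lemma 3 with this $\zeta'_0$ and all $\lambda_j=1$. Split each class-0 seat of the resulting selection among the lines of the chosen planes, in proportion to $y_\ell$, keeping its level-1 supporters fixed. The level types are unaffected. There are more than $\sum_\ell y_\ell$ such seats, so every chosen point also strictly gains.

The chosen points add $M/(2q)$ to the coalition's budget. Since $x$ is in the fractional core, the enlarged coalition cannot afford the selection. Thus
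$$B_0\zeta'_0+G_0+\sigma>M/q.$$
Comparing with (2) gives $z_*<B_0(\zeta'_0-\zeta_0)+\sigma+1$. Multiply by $s$ and use (8) and $s-q=1$ to get $z_*<s(2\nu+\sigma+1)$. Finally, by (1),
$$M\zeta_0=U-qz_*\ge M-s^2(2\nu+\sigma+2)\ge(1-1/p)M. \qquad ∎$$

### 3.4 Proof of Theorem 1

Let $\bar B=\sum_{j=0}^LB_j=\sum_{j\text{ even}}(B_j+B_{j+1})$. The budgets satisfy $\bar B\le k\le(1+20/p)\bar B$.

If $x$ is in the fractional core, Lemma 8 and Proposition 6 give $\zeta_j\ge1-1/p$ for every even $j$. Hence $x(D)\ge(1-1/p)\bar B\ge(1-21/p)k$.

If $W$ is in the discrete core, Lemma 7 and Proposition 6 give $\zeta_j\le13/p$ for every even $j$. Hence $W(D)\le13k/p$.

Choose a prime $p\in[42/\varepsilon,84/\varepsilon]$. The number of types is $M+16sL+1=O(p^{11}L)$, and $k\ge B_L\ge2^L$. Letting $L$ grow completes the proof. ∎

## 4 A Superexponential Distance from the Nash Core

This section proves Theorem 2, with a fresh set of parameters. We use the following result.

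**Lemma 9 (Alon and Vũ, 1997).** *The largest absolute value of an entry in the inverse of an invertible $r\times r$ zero-one matrix is $r^{(1/2+o(1))r}$.*

Such a matrix amplifies the rounding error, but it also amplifies the slack in the core constraints. We therefore begin with a run of doubling stages, which makes the error much larger than the amplified slack.

### 4.1 The Election

Fix a large integer $r$, and let $L=r^2+r$. Stage $j\in\{1,\dots,L\}$ has an invertible zero-one matrix $A_j$ of order $r_j$, and its *gain* is $\chi_j=|(A_j^{-1})_{r_j,1}|$.

- For $j\le r^2$, the rows of $A_j$ are $(1,0,0,0)$, $(1,1,0,0)$, $(1,0,1,0)$ and $(0,1,1,1)$. The first column of the inverse is $(1,-1,-1,2)$, so $\chi_j=2$.
- For $j>r^2$, take a fixed matrix of order $r$ from Lemma 9, with rows and columns permuted so that $\chi_j=\chi\ge r^{r/3}$.

By Cramer's rule, $A_j^{-1}$ and its transpose have $\ell_\infty$ operator norm at most $r_j!$. Put
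$$R=\chi^r,\quad s_0=10^6,\quad q=s_0-1,\quad s=s_0r,\quad \sigma=600r^2,\quad T=10q\sigma .$$
Let $K$ be a multiple of $s$ that is sufficiently large in terms of $r$. The notation $O_r(\cdot)$ hides factors depending only on $r$.

Each type is assigned a *price*. The types of a bloc $J$ share a price $\alpha_J$. The bloc also has a *target* $U_J^*$, and its total budget is $\alpha_JU_J^*$.

- **Points.** There are $T$ disjoint triangles. Each of the $3T$ vertices is a type with budget $1/q$ and price $1/s_0$.
- **Stages.** Stage $j$ has blocs $(j,i,+)$ and $(j,i,-)$ for $1\le i\le r_j$. Each has width 1 and target $K^j$. Their price is $\alpha_j=1/8$ if $j\le r^2$, and $\alpha_j=1/s$ otherwise.
- **Sink.** One bloc has width $s$, price $1/s$ and target $K^{L+1}$.

The total budget $k=30\sigma+\sum_J\alpha_JU^*_J$ is an integer. The number of types is $3T+160r^2+16s=O(r^2)$.

We include the following patterns. Each is padded with sink types until its total price is exactly one.

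- **Edges.** Two points of one triangle, and one type of $(1,1,+)$.
- **Columns.** For each stage $j$, column $l$ and sign $\tau$, one type of each bloc $(j,i,\tau)$ with $(A_j)_{il}=1$. If $l=r_j$ and $j<L$, the pattern also has one type of $(j+1,1,\tau)$.
- **Pairs.** For each $j$ and $i$, one type of $(j,i,+)$ and one type of $(j,i,-)$.
- **Sink pattern.** Sink types only.

The padding is possible because every unpadded price is a multiple of $1/s$ below one. We also add an unpadded *patch party* for every set of $q$ points. Its price is $q/s_0<1$.

For a committee, let $z_*$ be the number of patch seats and $h_0$ the number of edge seats. Let $f^j_l$ be the number of seats of column pattern $(j,l,+)$ minus that of $(j,l,-)$, and put $h_j=f^j_{r_j}$. Let $U^{j,\pm}$ be the vectors of bloc utilities in stage $j$, and let $\mathbf e_l$ denote a unit vector. Then
$$U^{j,+}-U^{j,-}=A_jf^j+h_{j-1}\mathbf e_1. \tag{9}$$
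Every non-patch party has price one, so the size of the committee is
$$z_*+2h_0/s_0+\sum_J\alpha_JU_J. \tag{10}$$

### 4.2 Attainable Utilities

Call $\lambda=(\lambda_J)$ a *test vector* if it has the following form for some stage $j$, column $l$, sign $\tau$ and $\theta\in\{0,\pm\frac12\}$. It equals $1+\theta$ on the blocs $(j,i,\tau)$ with $(A_j)_{il}=1$, and it equals $1$ on all other blocs.

**Lemma 10.** *Let $\lambda$ be a test vector, let $|\delta_J|\le sR$ for all $J$, and let $0\le h_0\le2T$. Then there are nonnegative real numbers of column, pair and sink seats which, together with $h_0$ edge seats, offer exactly $Y_J=\lambda_J(U_J^*+\delta_J)$ slots to each bloc $J$.*

*Proof.* For $m=1,\dots,L$ in turn, set
$$f^m=A_m^{-1}(Y^{m,+}-Y^{m,-}-h_{m-1}\mathbf e_1),\qquad h_m=f^m_{r_m}.$$
Put the positive part of $f^m$ on the $+$ columns and its negative part on the $-$ columns. By (9), the blocs $(m,i,+)$ and $(m,i,-)$ then have equal remaining demand. If that demand is nonnegative, their pair pattern can meet it.

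Let $j,l,\tau,\theta$ describe $\lambda$.

- For $m<j$, we have $f^m=O_r(1)$, and the remaining demands are at least $K^m-O_r(1)$.
- For $m=j$, we have $f^j=\tau\theta K^j\mathbf e_l+O_r(1)$, and the remaining demands are at least $K^j/2-O_r(1)$.
- For $m>j$, we have $f^m=O_r(K^j)$, and the remaining demands are at least $K^m-O_r(K^j)$.

All of these are positive for large $K$. The seats used so far, including the pair seats, offer $O_r(K^L)$ slots to the sink. Its demand is at least $K^{L+1}-sR$, and the sink pattern supplies the rest. ∎

**Lemma 11.** *Every fractional Nash core solution $x$ has $U_J(x)=U^*_J$ for all $J$, and $h_0(x)\ge3T/2$.*

*Proof.* Give $s_0/(2q)$ seats to each edge pattern, and apply Lemma 10 with $\lambda=1$ and $\delta=0$. Spread the seats of each pattern evenly over its parties. By (10), this committee has size $k$. Each point has utility $s_0/q$, and each type in a bloc $J$ has utility $U^*_J/|J|$. So $b_i/u_i$ equals the assigned price for every type $i$.

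By Lemma 1, the committee is a Nash core solution. Also by Lemma 1, every Nash core solution has these utilities and uses no patch party. Summing the utilities of the points gives $2h_0(x)=3Ts_0/q\ge3T$. ∎

### 4.3 Proof of Theorem 2

Let $x$ be a Nash core solution. Suppose for contradiction that a discrete core committee $W$ has $\|W-x\|_1\le R$. Put $\delta_J=U_J(W)-U^*_J$, so that $|\delta_J|\le sR$, and let $G=\sum_J\alpha_J\delta_J$. By (10),
$$z_*(W)+2h_0(W)/s_0+G\le3T/q=30\sigma. \tag{11}$$

*The bloc utilities are nearly fixed.* Take a test vector $\lambda$ and apply Lemma 10 with no edge seats. For each of the $15r^2+1$ non-edge patterns, halve its number of seats, round up, and add 16. Each bloc $J$ is now offered at least $\lambda_JU_J(W)/2+|J|$ slots. By (10), the number of seats is at most $\frac12(\sum_J\lambda_J\alpha_JU_J(W)+\sigma)$.

The coalition of Lemma 2 has budget $\frac12\sum_J\lambda_J\alpha_JU_J^*$. Since it does not block,
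$$\sum_J\lambda_J\alpha_J\delta_J=G+\theta\alpha_j(A_j^{\top}\delta^{j,\tau})_l\ge-\sigma .$$
Taking $\theta=0$ gives $G\ge-\sigma$. Taking $\theta=\pm\frac12$ and using $G\le30\sigma$ gives $\|A_j^\top\delta^{j,\tau}\|_\infty\le62\sigma/\alpha_j$. Hence
$$\|\delta^{j,\tau}\|_\infty\le62\sigma\,r_j!/\alpha_j. \tag{12}$$

*The triangles create an error.* Fewer than $q$ points are unrepresented in $W$, since otherwise they block with a patch seat. In one triangle, $m$ edge seats represent at most $1+m$ points. Thus
$$3T-q<T+h_0(W)+qz_*(W).$$
Bounding $z_*(W)$ by (11) and $G\ge-\sigma$, we obtain
$$(1-2/s_0)\,h_0(W)<T+q(\sigma+1)\le6T/5 .$$
So $h_0(W)\le5T/4$. Let $\Delta_j=|h_j(W)-h_j(x)|$. Lemma 11 gives $\Delta_0\ge T/4\ge2\cdot10^6\sigma$.

*The stages amplify the error.* Subtract (9) for $x$ from (9) for $W$, multiply by $A_j^{-1}$, and take the last coordinate. By (12),
$$\Delta_j\ge\chi_j\Delta_{j-1}-124\sigma(r_j!)^2/\alpha_j .$$
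For $j\le r^2$, the subtracted term is at most $10^6\sigma$. So $\Delta_j-10^6\sigma$ at least doubles at each stage, and $\Delta_{r^2}\ge2^{r^2}$.

For $j>r^2$, the subtracted term is $\Gamma=124\sigma s(r!)^2=2^{O(r\log r)}$. Since $\chi\ge2$, we have $\Delta_j-\Gamma\ge\chi(\Delta_{j-1}-\Gamma)$. For large $r$ we also have $\Delta_{r^2}-\Gamma>1$. Therefore $\Delta_L>\chi^r=R$, which contradicts $\Delta_L\le\|W-x\|_1$.

The distance thus exceeds $r^{r^2/3}$ in an election with $O(r^2)$ types. Given $d$, take the largest $r$ for which there are at most $d$ types. Then $r^2=\Omega(d)$, and the theorem follows. ∎

## 5 Upper Bounds for Party-Approval Elections

This section proves Theorem 3. Here sums over $v$ run over individual voters. Let $H(m)=1+\frac12+\dots+\frac1m$ and $\mathrm{PAV}(W)=\sum_vH(u_v(W))$. We use the following fact from the analysis of Brill et al. (2024), whose short proof is recalled in Appendix A.

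**Lemma 12.** *In a party-approval election, if an integral committee of size $k$ is not in the discrete core, then replacing one seat raises its PAV score by at least $n/(k(k+1))$.*

### 5.1 The Bound in Terms of Types

Keep one party for each set of supporters, so that at most $2^d$ parties remain. Let $A$ be the type-by-party approval matrix, and let $x$ be a Nash core solution. Among the PAV-optimal committees of size $k$, let $W$ be closest to $x$. By Lemma 12, $W$ is in the discrete core.

Consider the vectors $g$ with $\sum_cg_c=0$ such that each coordinate of $(g,Ag)$ is zero or has the sign of the corresponding coordinate of $(W-x,A(W-x))$. They form a pointed cone containing $W-x$. An extreme ray has at most $d+2$ nonzero coordinates. By Cramer's rule, it has an integral generator of $\ell_1$ norm at most $(d+2)!$. By Carathéodory's theorem, $W-x$ is a nonnegative combination of at most $2^d$ such generators. It suffices to show that every coefficient is below one.

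Suppose a generator $g$ has coefficient at least one. Then $W-g$ and $x+g$ are committees lying between $x$ and $W$, in every coordinate and in every utility. Write $u_v(g)$ for the entry of $Ag$ belonging to voter $v$, and pass from $W$ to $W-g$.

A voter with $u_v(g)>0$ loses $u_v(g)$ harmonic terms, each at most $1/u_v(x)$. A voter with $u_v(g)<0$ gains $|u_v(g)|$ terms, each at least $1/u_v(x)$. Hence
$$\mathrm{PAV}(W-g)-\mathrm{PAV}(W)\ge-\sum_v\frac{u_v(g)}{u_v(x)}\ge0,$$
where the last step is Nash optimality of $x$ in the feasible direction $g$. So $W-g$ is PAV-optimal and closer to $x$, a contradiction. ∎

### 5.2 The Bound in Terms of Voters

If $k\le4n^2$, any two committees are within distance $8n^2$. So assume $k>4n^2$.

Let $u_v$ be the Nash core utilities. By Lemma 1, the sum of $1/u_v$ over the supporters of any party is at most $n/k$, with equality on the support of a Nash core solution. In particular, $u_v\ge k/n>4n$. By Carathéodory's theorem, some $x\ge0$ attains these utilities using at most $n$ parties from that support. The equalities force $\|x\|_1=k$, so $x$ is a Nash core solution.

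Round each coordinate of $x$ up or down to obtain a committee $W^0$ of size $k$. Let $e_v=|u_v(W^0)-u_v|$. This is at most the number of parties in the support of $x$ that $v$ approves. So $e_v\le n$ and $\sum_v(e_v+1)/u_v\le2n^2/k$.

The function $m\mapsto H(m)-m/u_v$ is maximized at $m=\lfloor u_v\rfloor$. Its value at $u_v(W^0)$ falls short of the maximum by at most $e_v+1$ terms $|1/h-1/u_v|$, each with $|h-u_v|\le e_v$. The shortfall is therefore at most $2(e_v+1)^2/u_v^2$.

Every integral committee $W$ has $\sum_vu_v(W)/u_v\le n$, with equality for $W^0$. Consequently,
$$\mathrm{PAV}(W)-\mathrm{PAV}(W^0)\le2\sum_v\frac{(e_v+1)^2}{u_v^2}\le\frac{8n^4}{k^2}.$$
By Lemma 12, at most $16n^3$ replacements lead from $W^0$ to the discrete core. The resulting committee is within distance $n+32n^3\le33n^3$ of $x$. ∎

## 6 Conclusions and Future Directions

For eight voters, a core committee can be found next to a Nash core solution. With $O(\log k)$ types, every core committee may be almost disjoint from every fractional core solution. In party-approval elections, the worst-case distance from the Nash core is $d^{\Theta(d)}$ for $d$ types and polynomial in the number of voters. Two questions remain open.

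- **Individual voters in general elections.** Our constructions give the types very different budgets, and our polynomial bound needs many copies of each candidate. Is the distance polynomial in $n$ without such copies?
- **The exact number of types.** For fixed $\varepsilon$, can the conclusion of Theorem 1 be reached with $O(\log k/\log\log k)$ types?

## Appendix A Omitted Proofs

### A.1 Proof of Lemma 1

Suppose a candidate has weight below one in a Nash core pair. Then it is fully selected. Its party has $k+1$ members, so another member is not fully selected and has weight one. Moving mass to that member strictly raises the weighted Nash welfare, a contradiction. Hence all weights equal one. Conversely, any unweighted maximizer, spread over the members of each party, forms a Nash core pair with unit weights.

Strict concavity of the logarithm makes the utilities unique. The price conditions are the KKT conditions of the maximization. The multiplier of the size constraint is one because $\sum_cx_c\sum_{i\in N(c)}\alpha_i=\sum_ib_i=k$. ∎

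### A.2 Proof of Lemma 2

The choices in different blocs are independent. Fix a bloc $J$ of width $\rho$, and let $\Sigma$ be the number of slots offered to it. Give each $i\in S_J$ the demand $\lfloor u_i(x)\rfloor+1$.

The types in $S_J$ are the worst off, so their demands sum to at most $\lambda_JU_J(x)/2+|J|\le\Sigma$. At least $4\rho$ types of $J$ lie outside $S_J$, so each single demand is at most $U_J(x)/(4\rho)+1\le\Sigma/\rho$. Any $t$ types of $S_J$ therefore demand at most
$$\min\{1,t/\rho\}\,\Sigma\le\sum_{\text{seats}}\min\{a_J,t\},$$
where we used $a_J\le\rho$.

This is the cut condition for the network in which each seat supplies $a_J$ units and sends at most one unit to each type. So an integral flow meets all demands. Fill the unused slots of each seat with arbitrary other types of $J$. ∎

### A.3 Proof of Lemma 12

Suppose a set $S$ of voters blocks $W$ with an integral committee $y$. Then
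$$\sum_v\frac{u_v(y)}{u_v(W)+1}\ge|S|\ge\frac nk\|y\|_1 .$$
By averaging over the seats of $y$, adding one seat of some party raises the PAV score by at least $n/k$. The losses from deleting each of the resulting $k+1$ seats sum to at most $n$. Deleting the cheapest one leaves a net gain of at least $n/k-n/(k+1)$. ∎
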